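# WHEN LABELS DECIDE WHETHER TO DISTILL: OPTIMAL IMPOSSIBILITY BOUNDS AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-modal distillation mixes a student's labels with a teacher's outputs, and the mixing weight has to be chosen from limited information. For students with a linear solution map under squared loss, a recent theorem shows that a criterion which ignores the labels can be forced to lose 62% of the available gain. We raise this share to the optimal 100%, for a ridge student with a vanishing penalty. On a fixed design we prove the same bound for criteria that read every training label, with a gain that does not shrink with the sample size $n$. We then show that independent sampling of the inputs changes the answer. If the input distribution is known, the targets are bounded, and the label–teacher difference has conditional variance bounded below, the minimax regret of choosing the weight from the student's own labels is of order $\log n/n$. The upper bound covers every linear solution map, without stability assumptions or held-out labels. The lower bound holds already for ridge regression, where a gain of that order is entirely lost. Without the variance condition the regret is $O(\log n/\sqrt n)$.

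## 1 INTRODUCTION

In cross-modal knowledge distillation a teacher that sees one modality supervises a student that sees another (Gupta et al., 2016). The student fits a mixture of labels and teacher outputs (Hinton et al., 2015), with weight $\lambda\in[0,1]$ on the teacher. A poor weight can leave it worse off than training on labels alone, so it matters what information suffices to choose a good one.

Anonymous (2026) studies this question for students with a linear solution map. Its Theorem 2 gives two problems that agree on the inputs, the teacher and a list of population summaries. Any selector limited to that information has regret at least $0.621\,G_+$ in one of them, where $G_+$ is the gain available in the favorable problem. That paper then proposes to choose the weight from the student's own labels, and supports the proposal by experiment. It notes that its lower bounds do not cover a vanishing ridge penalty or selectors that read labels, and that its regret analysis does not cover a weight chosen on the training data.

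We address all three cases, with the following contributions.

1. We replace $0.621$ by a constant tending to $1$, which is optimal, for a consistent ridge student (Theorem 1).
2. We extend the optimal constant to selectors that read all the labels of a fixed design (Theorem 2).
3. For independently sampled inputs, we show that the whole gain can be lost at the scale $\log n/n$ (Theorem 3). Under a variance condition, a rule using only the student's own labels loses no more than that order, for every linear student (Theorem 4).

## 2 RELATED WORK

**Whether to distill.** Menon et al. (2021) analyze distillation through bias and variance, and Xie et al. (2025) give an information criterion for the cross-modal case. The closest work is Anonymous (2026). We take from it the model, the gain identity, the three-point design of Theorem 1, and the method of crossing two regret curves.

**Choosing the weight.** Kwon & Ham (2026) choose between two transfer estimators on a validation split, at a cost of order $n^{-1/2}$. Dang et al. (2026b) tune a mixing weight on a calibration set. Dang et al. (2026a) tune ridge self-distillation on the training data. They prove consistency in proportional asymptotics, for well-conditioned features generated from independent coordinates. Our Theorem 4 is a finite-sample bound for any input distribution and any linear student, although it requires that distribution to be known.

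**Aggregation.** Functions fixed in advance can be mixed at rate $1/n$ on a fresh sample (Tsybakov, 2003). Affine estimators can be aggregated on their own training data (Dalalyan & Salmon, 2012; Bellec, 2018; Bellec & Yang, 2019; Peng, 2026). Those results concern in-sample risk on a fixed design under a model for the noise. We bound population risk with unknown, input-dependent noise.

**Borrowed ideas.** That a rough mean can imitate noise is familiar from variance estimation (Wang et al., 2008), and Theorem 2 uses this. Chen et al. (2020) study estimation from worst-case values when the sample and the target are drawn jointly, and Lemma 2 is in that spirit. Lemma 1 uses an inequality of Guédon et al. (2008), which extends Rudelson (1999), together with the localizing norm from their Proposition 1. Coupon collecting is the usual source of the logarithm in such inequalities, and it drives Theorem 3. The random halves of Lemma 3 are a standard decoupling device.

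We claim none of these tools as new. Our contribution is the optimal constant, its extension to selectors that read labels, and the matching rates for reusing labels.

## 3 THE GAIN AND THE REGRET OF A SELECTOR

**Student and gain.** Let $X\in\mathbb R^{n\times d}$ hold the student's inputs, let $y,t\in\mathbb R^n$ be the labels and the teacher's outputs, and put $h=y-t$. The student is
$$\hat\theta_\lambda=L(y-\lambda h),$$
where $L=L(X)\in\mathbb R^{d\times n}$. Ridge with penalty $\rho$ has $L=(X^\top X+\rho I)^{-1}X^\top$.

For a test pair $(x_0,y_0)$ let $\mathcal R(\theta)=\mathbb E(y_0-x_0^\top\theta)^2$, with minimizer $\theta^*$, and let $\Sigma=\mathbb E x_0x_0^\top$. The gain of a weight is
$$G(\lambda)=\mathbb E[\mathcal R(\hat\theta_0)-\mathcal R(\hat\theta_\lambda)\mid X],$$
and $\lambda^*$ maximizes it over $[0,1]$.

**The identity.** Given $X$, write $m_y,m_h$ for the means of $y,h$ and $\Omega_{yy},\Omega_{yh},\Omega_{hh}$ for their covariances. Put
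$$K=L^\top\Sigma L,\quad T=\operatorname{tr}K,\quad b=Lm_y-\theta^*,\quad \psi=Lm_h,\quad \beta=b^\top\Sigma\psi,\quad \delta=\psi^\top\Sigma\psi .$$
Expanding $\mathcal R(\theta)-\mathcal R(\theta^*)=\|\theta-\theta^*\|_\Sigma^2$ gives (Anonymous, 2026, Proposition 1)
$$G(\lambda)=2\lambda A-\lambda^2D,\qquad A=\beta+\operatorname{tr}(K\Omega_{yh}),\qquad D=\delta+\operatorname{tr}(K\Omega_{hh}).\tag{1}$$
The supervised excess risk is $R_0=b^\top\Sigma b+\operatorname{tr}(K\Omega_{yy})$.

**The summaries.** By *the summaries* we mean the quantities that the earlier theorem grants to a selector:

- the joint distribution of $(x,t)$ and the teacher's risk;
- $R_0$, $T$, $\operatorname{tr}(K\Omega_{yy})$ and $\delta_{\rm raw}=\|m_h\|_2^2/n$;
- the row averages $\bar\sigma_y^2,\sigma_t^2,\sigma_{yt}$ of the conditional variances and covariance of $y$ and $t$.

**Regret.** For a selector $\hat\lambda\in[0,1]$, which may be randomized and may depend on the training data, define
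$$\operatorname{Gain}(\hat\lambda)=\mathbb E[\mathcal R(\hat\theta_0)-\mathcal R(\hat\theta_{\hat\lambda})\mid X],\qquad \operatorname{Reg}(\hat\lambda)=G(\lambda^*)-\operatorname{Gain}(\hat\lambda).$$
This scores the student that is actually trained. If $\hat\lambda$ is independent of $(y,t)$ given $X$, the regret equals $\mathbb E[G(\lambda^*)-G(\hat\lambda)]$, which is the quantity in the earlier theorem.

## 4 THE INFORMATION THAT IS NOT ENOUGH

In the first two results the design is fixed, the rows are independent, and the test pair is a uniformly drawn row with a fresh label. The teacher is a function of the student's input, so its own view adds no information.

**Impossibility without the labels.** We take a teacher whose distilled student is exactly optimal in one problem, and reverse the slope of the labels in the other. As $n$ grows, the harm in the second problem dwarfs the benefit in the first. The label mean at $x=0$ hides the difference from the summaries.

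**Theorem 1 (Label-blind selectors lose the whole gain).** *Let $n\ge12$ be divisible by $3$, and let the student be a ridge slope with penalty $8\le\rho\le2n/3$ on the balanced design $x\in\{-1,0,1\}$. There are two problems with Bernoulli labels of constant conditional variance that share the summaries and have optimal weights $0$ and $1$. In the second, the available gain is $G_+=R_0$. Every selector that reads only the summaries and unlabeled data has, in one of the two,*
$$\frac{\operatorname{Reg}(\hat\lambda)}{G_+}\ \ge\ 1-\frac{3\rho}{n}-\frac{7}{\sqrt n}.$$

The proofs for this section are in Appendix A. The bound tends to $1$ whenever $\rho=o(n)$, in which case the student is consistent. No constant above $1$ is possible, because never distilling has regrets $0$ and $G_+$.

**Impossibility with all the labels.** One observation cannot tell a random sign from a fixed but unknown sign. Distilling toward zero helps on rows of the first kind and hurts on rows of the second. We exchange the two kinds between groups of rows, in a way that preserves every summary.

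**Theorem 2 (Indistinguishable labels).** *For every $\varepsilon\in(0,1)$ and every $n$ divisible by $5$, there are a design, a ridge student, a teacher and two finite families of problems, with labels and teacher outputs in $[-1,1]$, such that:*

*(i) all the problems share the summaries and $\delta$;*

*(ii) $\lambda^*=0$ throughout the first family, while $\lambda^*=1$ throughout the second, with a common gain $G_+\ge\varepsilon^2/7000$;*

*(iii) every selector that reads the summaries, $\delta$ and the entire training set $(X,y,t)$ has $\operatorname{Reg}(\hat\lambda)\ge(1-\varepsilon)G_+$ in at least one problem.*

This covers criteria that read the fitted student, cross-validation on the $n$ labels, and the rule of Anonymous (2026). The dimension is $4n/5$, and the gain does not decrease with $n$.

**Impossibility with sampled inputs.** Now let a problem be a distribution of $(x,y,t)$, from which the training rows and the test pair are drawn independently. Such a sample can miss a region of probability of order $\log n/n$. We construct a ridge student whose gain depends on the labels in the missed region.

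**Theorem 3 (A gain of order $\log n/n$ can be entirely lost).** *For all large $n$ there are a ridge student and a finite family of problems that share the distribution of $(x,t)$ and satisfy $|y|,|t|\le1$ and $\operatorname{Var}(y-t\mid x)=1/16$, with the following property. On average over the family and the design,*
$$\mathbb E\,G(\lambda^*)\ge\frac{\log n}{20\,n},\qquad\text{while}\qquad \mathbb E\operatorname{Gain}(\hat\lambda)\le2^{1-n}$$
*for every selector that knows the family and reads $(X,y,t)$.*

The next section shows that this is the largest order at which such a loss can occur under the variance condition.

## 5 A RULE THAT REUSES THE STUDENT'S LABELS

**Setting.** Let $P$ be any distribution on $\mathbb R^d$ with finite second moments, and let $X\mapsto L(X)$ be any measurable map. Let $\mathcal P$ be a class of distributions of $(x,y,t)$, dominated by one $\sigma$-finite measure, in each of which
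$$x\sim P,\qquad |y|,|t|\le1,\qquad \operatorname{Var}(y-t\mid x)\ge\sigma^2 .\tag{2}$$
We allow $\sigma=0$. For example, $\mathcal P$ may consist of all problems satisfying (2) that have binary labels and a given distribution of $(x,t)$. The regression function $m(x)=\mathbb E[y\mid x]$ is arbitrary, as is the dependence between label and teacher.

We identify $\theta$ with the function $x\mapsto x^\top\theta$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$.

**The rule.** Distillation moves the student along $v=Lh$. If $\|v\|=0$, set $u=0$ and return the weight $0$. Otherwise set $u=v/\|v\|$. The best weight for the realized sample depends on a single unknown number, $\tau=\langle u,m\rangle$. Let $\hat\tau(X,y,t)\in[-1,1]$ minimize the worst-case value of $\mathbb E(\hat\tau-\tau)^2$ over $\mathcal P$, and return
$$\hat\lambda=\left[\frac{\langle u,\hat\theta_0\rangle-\hat\tau}{\|v\|}\right]_{[0,1]},\tag{3}$$
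where the brackets denote clipping. The student is then trained on all $n$ rows.

**Theorem 4 (The student's own labels suffice).** *There is an absolute constant $C$ such that, for every $n\ge2$, $P$, $L$ and $\mathcal P$ as above, the minimizer $\hat\tau$ exists and in every problem of $\mathcal P$*
$$\mathbb E\operatorname{Reg}(\hat\lambda)\ \le\ \mathbb E\Big[\mathcal R(\hat\theta_{\hat\lambda})-\min_{\lambda\in[0,1]}\mathcal R(\hat\theta_\lambda)\Big]\ \le\ \frac{C\log n}{\max\{\sigma^2n,\ \sqrt n\}} .$$

The proof is in Appendix B. The bound does not depend on the dimension, the conditioning of $\Sigma$ or the size of $L$. It holds against the best weight in hindsight, which is a stronger comparator than $\lambda^*$.

**Why reuse is possible.** The obstacle is that $u$ depends on every label and, through $L$, arbitrarily on every input. Deleting a row may change $L$ completely, so a leave-one-out fit need not resemble the student. We first show that a set of rows can validate any direction that ignores their labels and teacher outputs, even one chosen after seeing their inputs. By linearity, $v$ is an average of such directions. These may be much longer than $v$ because of cancellation, and a spectral truncation of $L$ controls that effect.

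**Corollary 1 (The minimax rate).** *Fix $0<\sigma\le1/4$. The supremum over $(d,P,L,\mathcal P)$ of the minimax expected regret is of order $\log n/n$. The order is the same if $L$ is restricted to ridge regression.*

Theorem 3 gives the lower bound and Theorem 4 the upper bound. The share of the gain that is lost therefore tends to zero when the available gain is of larger order than $\log n/n$, and it can tend to one at that order.

**Reused against fresh labels.** With $n$ additional labeled pairs, the estimate $\hat\tau=n^{-1}\sum_iu(x_i')y_i'$ has mean squared error at most $1/n$. By inequality (5) of Appendix B, the regret is then at most $1/n$. In the worst case, reusing the training labels thus costs a factor of order $\log n$ over this guarantee.

## 6 CONCLUSION

Label-blind criteria can lose the whole gain from distillation, and on a fixed design so can criteria that read every label. With independently sampled inputs from a known distribution, the student's own labels suffice for every linear solution map. Under the variance condition in (2), the minimax regret has order $\log n/n$.

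**Limitations and future work.** Rule (3) needs $P$ and is defined by a minimax problem for which we give no efficient algorithm. The lower bounds are worst-case constructions, and that of Theorem 3 uses badly conditioned features. We have not shown that the dependence on $\sigma$ is sharp. At $\sigma=0$ our bounds leave the rate between $\log n/n$ and $\log n/\sqrt n$.

## A PROOFS OF THE LOWER BOUNDS

### A.1 Theorem 1

**The construction.** Put $\alpha=(1+3\rho/(2n))^{-1}\in[1/2,1)$. Then $\Sigma=2/3$, $L=3\alpha X^\top/(2n)$ and $T=\alpha^2/n$. The label means in problems $\pm$ and the common teacher are
$$m_\pm(x)=\tfrac12\pm\tfrac x8,\quad t(x)=\tfrac12+\tfrac{x}{8\alpha}\quad(x\neq0),\qquad m_\pm(0)=\tfrac12\mp\tfrac18,\quad t(0)=\tfrac12+\tfrac1{4\alpha}.$$
All these values lie in $[0,1]$. Every label has variance $15/64$, and $\sigma_{yt}=\sigma_t^2=0$.

**The summaries.** We have $\theta^*=\pm1/8$, $Lm_y=\pm\alpha/8$ and $Lt=1/8$. In both problems, therefore,
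$$R_0=\frac{(1-\alpha)^2}{96}+\frac{15\alpha^2}{64n},\qquad \delta_{\rm raw}=\frac{2(1\mp\alpha^{-1})^2+(1\pm2\alpha^{-1})^2}{192}=\frac{1+2\alpha^{-2}}{64}.$$
The teacher's risk is $15/64+\delta_{\rm raw}$ and $\operatorname{tr}(K\Omega_{yy})=15T/64$, so all the summaries agree.

**The regret.** In problem $+$ we have $\hat\theta_1=\theta^*$. Hence $\lambda^*=1$, $G_+=R_0$, and the weight $\lambda$ has regret $(1-\lambda)^2R_0$. In problem $-$, Eq. (1) gives
$$A=\frac{15\alpha^2}{64n}-\frac{1-\alpha^2}{96}<0,\qquad D\ge\delta=\frac{(1+\alpha)^2}{96}\ge\frac1{49},$$
where the sign of $A$ follows from $\alpha^{-2}-1\ge3\rho/n\ge24/n$. Hence $\lambda^*=0$ and the regret is at least $\lambda^2/49$.

The selector has the same mean $\bar\lambda$ in both problems. By Jensen's inequality its larger regret is at least
$$\max\{(1-\bar\lambda)^2R_0,\ \bar\lambda^2/49\}\ \ge\ \frac{R_0}{(1+7\sqrt{R_0})^2}\ \ge\ R_0\,(1-14\sqrt{R_0}).$$
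Since $1-\alpha\le3\rho/(2n)$, we have $\sqrt{R_0}\le\rho/(6n)+1/(2\sqrt n)$, and the bound follows. ∎

### A.2 Theorem 2

**The construction.** Put $\alpha=\varepsilon/40$. We use values in $[-8,8]$ and divide by $8$ at the end. Split the rows into five equal groups $g=0,\dots,4$, and set
$$(\alpha_0,\dots,\alpha_4)=(0,\alpha,2\alpha,3\alpha,\alpha).$$
A row of group $0$ has input $0$. A row of group $g\ge1$ has its own coordinate vector, multiplied by $\sqrt{\alpha_g/(1-\alpha_g)}$. With ridge penalty $1$, the fitted value on a row of group $g$ is $\alpha_g$ times its target. The best linear predictor equals the label mean on every row outside group $0$.

In group $4$ the label is the constant $c=(7-4\alpha)/(2-2\alpha)$, and the teacher outputs $c+4<8$. In groups $0$ to $3$ the teacher outputs $0$ and the label is $\pm\sqrt{w_g}$, where
$$(w_0,w_1,w_2,w_3)=(4\alpha,\ 5-12\alpha,\ 8-12\alpha,\ 3-4\alpha).$$
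Call a row *noisy* if its sign is a fair coin, and *clean* if its sign is fixed by the problem. In family $+$, group $2$ is noisy and groups $0,1,3$ are clean. In family $-$ the roles are reversed. Each family has one problem for each assignment of signs to its clean rows.

**The summaries.** Put $(\nu_0,\dots,\nu_3)=(-w_0,-w_1,w_2,-w_3)$. Direct substitution gives
$$\sum_{g=0}^3\nu_g=0,\qquad\sum_{g=1}^3\nu_g\alpha_g^2=0,\qquad\sum_{g=1}^3\nu_g\big(\alpha_g^2-(1-\alpha_g)^2\big)=0 .$$
The first identity equates $\bar\sigma_y^2$ and $\delta_{\rm raw}$ across the families, and hence the teacher's risk. The second equates $\operatorname{tr}(K\Omega_{yy})$ and $\delta$, and the third equates $R_0$. None of these quantities depends on the clean signs. The design and teacher are common, which proves (i).

The rows of group $0$ have equal inputs and possibly different means, which Eq. (1) allows. They serve only to equate $\bar\sigma_y^2$ and $\delta_{\rm raw}$, and contribute nothing to the gain.

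**The gain.** For $g=1,2,3$, a noisy row has excess risk $(1-\lambda)^2\alpha_g^2w_g$ and a clean row has $(1-\alpha_g+\lambda\alpha_g)^2w_g$. A row of group $4$ has $((1-\alpha)c-4\alpha\lambda)^2$. These values hold for every draw of the labels. Thus $\operatorname{Gain}(\hat\lambda)=\mathbb E\,G(\hat\lambda)$ even when $\hat\lambda$ reads $y$.

The gains on the three types of row are, in order,
$$\alpha_g^2w_g(2\lambda-\lambda^2),\qquad \alpha_g^2w_g(2\lambda-\lambda^2)-2\lambda\alpha_gw_g,\qquad 16\alpha^2(2\lambda-\lambda^2)+2\lambda\alpha(14-24\alpha).$$
The sum of $\alpha_gw_g$ over the clean groups is $\alpha(14-24\alpha)$ in family $+$ and $\alpha(16-24\alpha)$ in family $-$. Averaging over the five groups gives, with $D=\alpha^2(80-96\alpha)/5$,
$$G(\lambda)=D(2\lambda-\lambda^2)\ \text{ in family }+,\qquad G(\lambda)=D(2\lambda-\lambda^2)-\tfrac45\alpha\lambda\ \text{ in family }-.$$
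Since $2D<4\alpha/5$, the optimal weights are $1$ and $0$, and $G_+=D\ge15\alpha^2$. Rescaling divides all gains by $64$, which leaves $G_+\ge\varepsilon^2/7000$. This proves (ii).

**The regret.** Draw the clean signs uniformly. The label vector then has the same distribution under the two families, so the selector has the same mean under both. The two regret curves are
$$D(1-\lambda)^2\qquad\text{and}\qquad D(1-\lambda)^2-D+\tfrac45\alpha\lambda .$$
Both are convex. On $[0,1]$ the first decreases and the second increases, and they cross at $\lambda=5D/(4\alpha)\le20\alpha$. By Jensen's inequality, one family has average regret at least $D(1-20\alpha)^2\ge(1-\varepsilon)G_+$. Some problem in that family attains the average, which proves (iii). ∎

### A.3 Theorem 3

**The construction.** Put $N=\lceil n/\log n\rceil$ and $p=1/(2N)$. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. The input is the *anchor* $\mathbf e_0$ with probability $1/2$, and the *cell* $n\mathbf e_0+\mathbf e_j$ with probability $p$ for each $1\le j\le N$. The teacher's output is uniform on $\{1/2,1\}$ and independent of the input.

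Problems are indexed by $\omega\in\{-1,1\}^N$. The label is $0$ at the anchor and $\omega_j$ at cell $j$. Thus $\theta^*=(0,\omega)$ and $\operatorname{Var}(y-t\mid x)=1/16$.

Draw $\omega$ uniformly. We first analyze minimum-norm least squares, the limit of ridge as $\rho\downarrow0$. At every sampled input it predicts the average of the targets there. If the anchor is sampled, its prediction at every missed cell is $n$ times the average target at the anchor.

**No selector gains.** The posterior mean $\bar\theta$ of $\theta^*$ predicts $\omega_j$ at sampled cells and $0$ elsewhere. It minimizes posterior risk among all estimators, so every selector satisfies
$$\mathbb E\operatorname{Gain}(\hat\lambda)\le\mathbb E\|\hat\theta_0-\bar\theta\|_\Sigma^2.\tag{4}$$
If the anchor is sampled, then $\hat\theta_0=\bar\theta$. Otherwise, let $S$ be the set of sampled cells. The anchor coefficient of $\hat\theta_0$ is $n\sum_{j\in S}\omega_j/(1+n^2|S|)$, so its predictions at unsampled inputs lie in $[-1,1]$. The right side of (4) is therefore at most $2^{-n}$.

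**The available gain.** Let $r$ be the number of missed cells. For large $n$ we have $\mathbb Er=N(1-p)^n\ge Nn^{-2/3}$, which tends to infinity. Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}r\le\mathbb Er$. By Chebyshev's inequality, for large $n$, with probability at least $1/2$ the anchor is sampled and $r\ge1$.

Fix such a design. Let $z$ be the positive part of the average of $\omega_j$ over the missed cells, so that $\mathbb E_\omega[rz^2]=1/2$. Consider the weight $\lambda=z/n$, which depends only on the problem and the design.

At each missed cell the student predicts $z\bar t$, where $\bar t\in[1/2,1]$ is the average teacher output at the anchor. The risk on these cells falls by
$$prz^2(2\bar t-\bar t^{\,2})\ge\tfrac34prz^2 .$$
At the sampled inputs the prediction error is at most $2\lambda$, which adds at most $4/n^2$ to the risk. On all other designs $G(\lambda^*)\ge0$. Using $p\ge\log n/(3n)$, for large $n$ we obtain
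$$\mathbb E\,G(\lambda^*)\ge\frac{3p}{16}-\frac4{n^2}>\frac{\log n}{20n}.$$

**A positive penalty.** There are finitely many problems and samples. Hence $\mathbb E\,G(\lambda^*)$ and the right side of (4) converge to their minimum-norm values as $\rho\downarrow0$. Inequality (4) holds for every $\rho$, and its right side does not involve the selector. Every sufficiently small $\rho>0$ therefore gives both claims. ∎

## B PROOF OF THE UPPER BOUND

Throughout, $C$ is an absolute constant that may change from line to line, and $\ell_k=(\log k)/k$. We assume $n\ge8$. Smaller $n$ are covered by (5) and the bound $(\hat\tau-\tau)^2\le4$.

### B.1 Cited results

**(F1)** (Guédon et al., 2008, Theorem 1.) Suppose a norm $N$ satisfies
$$N\big(\tfrac{a+b}2\big)^2+\tfrac13N\big(\tfrac{a-b}2\big)^2\le\tfrac12\big(N(a)^2+N(b)^2\big)\quad\text{for all }a,b.\tag{$*$}$$
For $k\ge2$ linear functionals $f_i$ of dual norm at most $1$, and independent uniform signs $\epsilon_i$,
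$$\mathbb E\sup_{N(a)\le1}\Big|\sum_i\epsilon_if_i(a)^2\Big|\le C\sqrt{\log k}\ \sup_{N(a)\le1}\Big(\sum_if_i(a)^2\Big)^{1/2}.$$
Their statement includes the type-2 constant of the dual space. Under $(*)$ that constant is at most $\sqrt3$, by the duality between uniform convexity and uniform smoothness. The $L^{4/3}$ norm satisfies $(*)$. For these two facts see Ball et al. (1994).

**(F2)** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.7.) The $L^6$ norm of the absolute supremum of a centered empirical process is at most twice that of its symmetrized version. The $L^6$ norm of a Rademacher sum in a normed space is at most $C$ times its $L^1$ norm.

**(F3)** (Talagrand, 1996.) If $F$ is a convex $1$-Lipschitz function of independent variables in $[-1,1]$, with median $M$, then $\Pr(|F-M|\ge s)\le4e^{-s^2/16}$.

**(F4)** (Fan, 1953.) Let a real function $f(a,\pi)$ be convex and lower semicontinuous in $a$ on a compact convex set, and concave in $\pi$ on a convex set. Then $\min_a\sup_\pi f=\sup_\pi\min_af$.

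### B.2 Reduction to a posterior variance

Suppose $\|v\|>0$, and put $z=\langle u,\hat\theta_0\rangle-\tau$ and $\hat z=\langle u,\hat\theta_0\rangle-\hat\tau$. Up to a term free of $\lambda$, the risk $\mathcal R(\hat\theta_\lambda)$ equals $(\lambda\|v\|-z)^2$. By (3), $\hat s=\hat\lambda\|v\|$ is the projection of $\hat z$ onto $[0,\|v\|]$. For every $s$ in that interval $(\hat s-s)(\hat s-\hat z)\le0$, so
$$(\hat s-z)^2-(s-z)^2\le2(\hat s-s)(\hat z-z)-(\hat s-s)^2\le(\hat z-z)^2 .$$
Thus, for any estimate $\hat\tau$,
$$\mathcal R(\hat\theta_{\hat\lambda})-\min_{\lambda\in[0,1]}\mathcal R(\hat\theta_\lambda)\le(\hat\tau-\tau)^2.\tag{5}$$
This also holds when $\|v\|=0$.

Let $\mu$ be a probability measure dominating $\mathcal P$. The estimators with $|\hat\tau|\le1$ form a weakly compact convex subset of $L^2(\mu^n)$. In each problem $|\tau|\le1$. The map $\hat\tau\mapsto\mathbb E(\hat\tau-\tau)^2$ is convex on this set, and it is norm continuous by domination and bounded convergence. It is therefore weakly lower semicontinuous.

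By (F4), a minimax $\hat\tau$ exists, and its worst-case error is the supremum of the Bayes errors over finitely supported priors on $\mathcal P$.

Fix such a prior, draw a problem $\omega$ from it, and draw $\mathcal D=(X,y,t)$ from that problem. Put
$$e=m_\omega-\mathbb E[m_\omega\mid\mathcal D]\in L^2(P),\qquad\text{so that }\|e\|\le2 .$$
Since $u$ is a function of $\mathcal D$, the Bayes error is $\mathbb E\langle u,e\rangle^2$. It remains to prove
$$\mathbb E\langle u,e\rangle^2\le C\log n/\sqrt n,\qquad\text{and, if }\sigma>0,\quad\mathbb E\langle u,e\rangle^2\le C\ell_n/\sigma^2.\tag{6}$$

### B.3 Directions chosen after seeing the inputs

**Lemma 1 (Population against sample norms).** *Let $\pi$ be a distribution on a finite set of problems, and put $\varphi_\zeta=\mathbb E_\pi[\zeta(\omega)m_\omega]$ for $\zeta\in L^{4/3}(\pi)$. For independent $x_1,\dots,x_k\sim P$ with $k\ge2$, let*
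$$\Delta=\sup_{\|\zeta\|_{4/3}\le1}\Big(\|\varphi_\zeta\|^2-\frac2k\sum_i\varphi_\zeta(x_i)^2\Big)\ \ge0 .$$
*Then $\mathbb E\Delta^2\le C\ell_k^2$.*

*Proof.* Fix $r\ge\ell_k$ and define a norm by $N(\zeta)^2=\|\zeta\|_{4/3}^2+\|\varphi_\zeta\|^2/r$. It satisfies $(*)$ because each summand does. The functionals $\zeta\mapsto\varphi_\zeta(x)$ have dual norm at most $1$, since $|\varphi_\zeta(x)|\le\|\zeta\|_1\le N(\zeta)$. Let
$$Z=\sup_{N(\zeta)\le1}\Big|\frac1k\sum_i\varphi_\zeta(x_i)^2-\|\varphi_\zeta\|^2\Big|\ \le1 .$$
On the unit ball of $N$ we have $\sum_i\varphi_\zeta(x_i)^2\le k(Z+r)$. Symmetrize by (F2). Then, conditionally on the $x_i$, apply the moment comparison in (F2) followed by (F1). This gives
$$\|Z\|_6\le C\sqrt{\ell_k(\|Z\|_6+r)},\qquad\text{and hence}\qquad\|Z\|_6\le C\sqrt{\ell_kr}.$$
By Markov's inequality, $\Pr(Z>r/4)\le C(\ell_k/r)^3$.

Suppose $\Delta>r$. Then some $\zeta$ with $\|\zeta\|_{4/3}\le1$ has $\|\varphi_\zeta\|^2>r$ and $k^{-1}\sum_i\varphi_\zeta(x_i)^2<\|\varphi_\zeta\|^2/2$. Scale it so that $\|\varphi_\zeta\|^2=r/2$. The scaled vector has $N(\zeta)^2\le1/2+1/2$, and it shows that $Z>r/4$.

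Therefore $\Pr(\Delta>r)\le C(\ell_k/r)^3$ for all $r\ge\ell_k$. Integrating $2r\Pr(\Delta>r)$ proves the lemma. ∎

**Lemma 2 (Validation by rows whose inputs were seen).** *Fix $V\subseteq\{1,\dots,n\}$ with $|V|=k\ge2$. Let $g\in L^2(P)$, with $\|g\|\le1$, be a function of all of $X$ and of $(y_i,t_i)_{i\notin V}$. Then $\mathbb E\langle g,e\rangle^4\le C\ell_k^2$.*

*Proof.* Condition on $X$ and $(y_i,t_i)_{i\notin V}$, which fixes $g$. Write $\mathbb E'$ and $\|\cdot\|_q$ for conditional expectations and moment norms. All problems share $P$, so the conditional distribution $\pi'$ of $\omega$ depends only on the rows outside $V$. Moreover, $(x_i)_{i\in V}$ is an independent sample from $P$, independent of those rows. Lemma 1 thus applies to $\pi'$ and $(x_i)_{i\in V}$, and the resulting $\Delta$ has $\mathbb E\Delta^2\le C\ell_k^2$.

Put $\xi=\langle g,e\rangle$, and suppose $\|\xi\|_4>0$. Let
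$$\eta=\xi^3/\|\xi\|_4^3,\qquad\zeta=\eta-\mathbb E[\eta\mid\mathcal D],\qquad\varphi=\mathbb E'[\zeta m_\omega].$$
Then $\|\eta\|_{4/3}=1$ and $\|\zeta\|_{4/3}\le2$. Since conditional expectation is self-adjoint,
$$\|\xi\|_4=\mathbb E'[\eta\xi]=\mathbb E'[\zeta\langle g,m_\omega\rangle]=\langle g,\varphi\rangle\le\|\varphi\| .$$

We next show that $\varphi$ is small on the rows of $V$. Put $s^2=\sum_{i\in V}\varphi(x_i)^2$. Because $\mathbb E[\zeta\mid\mathcal D]=0$, we have $\mathbb E'[\zeta y_i]=0$, and so
$$s^2=\mathbb E'\Big[\zeta\sum_{i\in V}\varphi(x_i)\big(m_\omega(x_i)-y_i\big)\Big].$$
Given $\omega$, the residuals in this sum are independent and centered, with second moments at most $1$ and fourth moments at most $4$. The sum therefore has fourth moment at most $4s^4$. Hölder's inequality gives $s^2\le2\sqrt2\,s$, that is, $s^2\le8$.

Finally, $\varphi=\varphi_{\bar\zeta}$ for $\bar\zeta=\mathbb E'[\zeta\mid\omega]$, whose norm in $L^{4/3}(\pi')$ is at most $2$. The definition of $\Delta$ gives $\|\varphi\|^2\le4\Delta+16/k$. Hence
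$$\mathbb E\xi^4\le\mathbb E(4\Delta+16/k)^2\le C\ell_k^2.\qquad∎$$

### B.4 Directions that are linear in the targets

**Lemma 3 (Random halves).** *For every $d\times n$ matrix $B=B(X)$ there is a random variable $\xi_B$ with $\mathbb E\xi_B^4\le C\ell_n^2$ and*
$$\langle Bh,e\rangle^2\le\big(\|Bh\|^2+4\operatorname{tr}(B^\top\Sigma B)\big)\,\xi_B^2 .$$

*Proof.* Let $V$ contain each index independently with probability $1/2$, independently of everything else. Write $B_i$ for the columns of $B$, and put $w_V=2\sum_{i\notin V}h_iB_i$. Since $|h_i|\le2$,
$$\mathbb E_Vw_V=Bh,\qquad\mathbb E_V\|w_V\|^2=\|Bh\|^2+\sum_ih_i^2\|B_i\|^2\le\|Bh\|^2+4\operatorname{tr}(B^\top\Sigma B).$$
Let $g_V=w_V/\|w_V\|$, taken to be $0$ if $\|w_V\|=0$, and define $\xi_B^2=\mathbb E_V\langle g_V,e\rangle^2$. The claimed inequality follows by applying Cauchy–Schwarz to
$$\langle Bh,e\rangle=\mathbb E_V\big[\|w_V\|\,\langle g_V,e\rangle\big].$$

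By Jensen's inequality, $\mathbb E\xi_B^4\le\mathbb E_V\mathbb E\langle g_V,e\rangle^4$. If $|V|\ge n/4$, Lemma 2 bounds the inner expectation by $C\ell_n^2$. The remaining sets have probability at most $e^{-n/8}$ by Hoeffding's inequality, and on them the inner expectation is at most $16$. ∎

### B.5 The first bound in (6)

Fix $V$ with $|V|=k=\lceil\sqrt n\rceil$. Let $U\subset L^2(P)$ be the span of the columns $L_i$ with $i\in V$. Let $g_1,\dots,g_k$ be its Gram–Schmidt basis, padded with zeros. These vectors depend on $X$ alone, so Lemma 2 applies to each of them with all $n$ rows.

The component of $v=\sum_ih_iL_i$ orthogonal to $U$ does not involve $(h_i)_{i\in V}$. Let $g_0$ be that component normalized, or $0$ if it vanishes. Lemma 2 applies to $g_0$ with the set $V$.

The vector $u$ has norm at most $1$ and lies in the span of $g_0,\dots,g_k$, whose nonzero members are orthonormal. Hence
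$$\mathbb E\langle u,e\rangle^2\le\sum_{i=0}^k\mathbb E\langle g_i,e\rangle^2\le C(\ell_k+k\ell_n)\le\frac{C\log n}{\sqrt n}.$$

### B.6 The second bound in (6)

**Truncating the spectrum.** Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $K$, with orthonormal eigenvectors $a_i$ chosen measurably in $X$. Set $\mu_i=0$ for $i>n$. Let $g_i=La_i/\sqrt{\mu_i}$ if $\mu_i>0$, and $g_i=0$ otherwise. The nonzero $g_i$ are orthonormal in $L^2(P)$ and depend on $X$ alone. Define
$$L^{(k)}=L\sum_{k<i\le n}a_ia_i^\top,\qquad T_k=\operatorname{tr}\big(L^{(k)\top}\Sigma L^{(k)}\big)=\sum_{i>k}\mu_i .$$
The vector $v$ is the orthogonal sum of $L^{(k)}h$ and a vector in the span of $g_1,\dots,g_k$. Each part has norm at most $\|v\|$. Lemma 3 therefore gives, for every $k$,
$$\langle v,e\rangle^2\le2\|v\|^2\sum_{i\le k}\langle g_i,e\rangle^2+2\big(\|v\|^2+4T_k\big)\,\xi_{L^{(k)}}^2.\tag{7}$$

**The direction is rarely short.** Put $k_0=\lceil4096/\sigma^2\rceil$. We claim that for every integer $j\ge1$,
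$$\Pr\big(\|v\|^2<\sigma^2T_{jk_0}/4\big)\le4e^{-4j}.\tag{8}$$
Write $k=jk_0$ and condition on $(X,\omega)$. The $h_i$ are then independent, lie in $[-2,2]$, and have variance at least $\sigma^2$. If $\mu_k=0$, then $T_k=0$ and the event is empty. Otherwise put
$$K'=\sum_{i\le n}\min(\mu_i,\mu_k)\,a_ia_i^\top,\qquad F=(h^\top K'h)^{1/2}\le\|v\|,\qquad s_0^2=\sigma^2\operatorname{tr}K'=\sigma^2(k\mu_k+T_k).$$
Then $\mathbb EF^2\ge s_0^2\ge4096\,j\mu_k$. As a function of $h$, $F$ is convex and $\sqrt{\mu_k}$-Lipschitz. By (F3), its median $M$ satisfies
$$\Pr(|F-M|\ge s)\le4e^{-s^2/(64\mu_k)} .$$
Integration gives $\mathbb E(F-M)^2\le256\mu_k$, so $M\ge s_0-16\sqrt{\mu_k}\ge3s_0/4$. The event in (8) implies $F<s_0/2$. Its probability is therefore at most $4e^{-s_0^2/(1024\mu_k)}\le4e^{-4j}$, which proves (8).

**Summing over truncation levels.** Let $J$ be the least $j\ge1$ with $\|v\|^2\ge\sigma^2T_{jk_0}/4$. It is finite because $T_k=0$ for $k\ge n$. By (8), $\Pr(J=j)\le4e^{-4(j-1)}$. On the event $J=j$, inequality (7) yields
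$$\langle u,e\rangle^2\le W_j:=2\sum_{i\le jk_0}\langle g_i,e\rangle^2+2\Big(1+\frac{16}{\sigma^2}\Big)\xi_{L^{(jk_0)}}^2 .$$
Apply Lemma 2 with all $n$ rows to each $g_i$, and Lemma 3 to the last term. Since $\sigma^2\le4$, Minkowski's inequality gives $(\mathbb EW_j^2)^{1/2}\le Cj\ell_n/\sigma^2$. By Cauchy–Schwarz,
$$\mathbb E\langle u,e\rangle^2\le\sum_{j\ge1}\Pr(J=j)^{1/2}\,(\mathbb EW_j^2)^{1/2}\le\frac{C\ell_n}{\sigma^2}\sum_{j\ge1}je^{-2(j-1)}\le\frac{C\ell_n}{\sigma^2}.$$

This proves (6) for every finitely supported prior. With Section B.2, it gives the second inequality of Theorem 4. The first holds because $\min_\lambda\mathcal R(\hat\theta_\lambda)\le\mathcal R(\hat\theta_{\lambda^*})$ for every sample. ∎
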